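# The Bayesian Penalty for Superfluous and Threshold Sources in Large-Scale Antenna Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bayesian information criterion (BIC) and its large-array variant charge each additional source a multiple of $m\log n$, where $m$ and $n$ are the numbers of antennas and snapshots. This paper determines what the exact *a posteriori* probability charges. We consider complex Gaussian data, a bounded number of sources of bounded strength, and $m/n=c_0+O(1/n)$ with $c_0\ne1$. The prior is uniform on the eigenvectors, and the prior on the strengths starts at the detection threshold. The posterior log-odds between consecutive source numbers are expanded uniformly through the phase transition. Suppose that the strengths are independent *a priori*, with mass of order $t^a$ within distance $t$ of the threshold. If no true source is near the threshold, then $r$ superfluous sources cost $\frac{r(r+2a)}{6}\log n$, up to a Gaussian fluctuation of order $\sqrt{\log n}$. Each source at the threshold lowers $a$ by one in this formula, although it produces no outlying eigenvalue. Consequently, the maximum *a posteriori* (MAP) rule counts all threshold sources when $a<1/2$, whereas under a flat prior it misses exactly one of them, however many there are. Priors with eigenvalue repulsion and the sharp detection boundary of the MAP rule are also treated.**

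***Index Terms*—Bayes factor, Bayesian information criterion (BIC), phase transition, random matrix theory, source enumeration.**

## I. Introduction

Source enumeration precedes most subspace methods of array processing, and it is commonly carried out with the BIC [2], [3]. The BIC approximates the *a posteriori* probability of the source number when $m$ is fixed and $n\to\infty$. Huang *et al.* [1] pointed out that this approximation fails in the general asymptotic regime, where $m$ and $n$ grow proportionally. They recalculated the Hessian matrix and arrived at a penalty whose leading part is $m\log(2n)$ per source. Their work raises a question about the quantity being approximated. *How much does the exact posterior charge for a source that is not there, and on what does the charge depend?*

The marginal likelihood of this model has been studied from several directions. Minka [4] applied Laplace's method to the eigenvector integral, and Hoyle [5] refined this by a saddle-point calculation for high dimensions. Drton *et al.* [6] recently found the exact coefficient of $\log n$ for real data, fixed $m$ and smooth positive priors. With $d$ true sources, $r$ superfluous ones then cost $\frac14r(m-d)\log n$. In high dimensions, BIC-type criteria, and posteriors built from them, are analyzed in [6]–[8].

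In the proportional regime, a source produces an outlying eigenvalue only when its strength exceeds $\sqrt{m/n}$ [9]. The likelihood ratio is known to bounded order for strengths fixed below this threshold [10], [11], and to exponential order above it [12]. Inside the critical window, its Gaussian fluctuation has been found for one spike of a real Wigner matrix [13], [14]. The last results are the closest to ours on the probabilistic side, but they concern a single alternative evaluated under pure noise. We know of no earlier determination of the $\log n$ term of the marginal likelihood in the proportional regime.

We determine this term for priors that start at the threshold, under assumptions (A1)–(A3) below. The main result, Theorem 1, allows any fixed number of sources with arbitrary bounded strengths, including equal strengths and strengths at any distance from the threshold. Three features distinguish the answer from the classical one.

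1. The coefficient of $\log n$ does not depend on $m$, and it is quadratic in the number of superfluous sources.
2. It depends on the prior through the behavior of the prior at the threshold, with a transition at the exponent $a=1/2$.
3. It depends on true sources that produce no outlier. A source slightly below the threshold contributes a fraction of what a source at the threshold contributes.

Section II specifies the model and the prior. Section III derives the expansion, and Section IV applies it to the MAP rule. Section V concludes, and the longer proofs are given in the Appendices.

## II. Problem Formulation

### A. Data Model and Prior

The snapshots $x_1,\dots,x_n$ are i.i.d. $\mathcal{CN}(0,R)$, where $R$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>\tau=\dots=\tau$. The sample covariance matrix $\hat R$ has eigenvalues $\ell_1\ge\dots\ge\ell_m$. The strength of source $i$ is $h_i=\lambda_i/\tau-1$, and we put $h_i=0$ for $i>d$. Write

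$$c=\frac mn,\qquad \delta_i=h_i-\sqrt c,\qquad \delta_i^\pm=\max(\pm\delta_i,0).$$

**(A1)** $c=c_0+O(1/n)$, where $c_0\in(0,\infty)$ and $c_0\neq1$.

**(A2)** $d\le J$ and $h_1\le H$, for constants $J\ge1$ and $H>\sqrt{c_0}$.

Otherwise the strengths may vary arbitrarily with $n$, and all $O_P$ terms are uniform in them.

The hypotheses $\mathcal H_0,\dots,\mathcal H_J$ are equally probable. Under $\mathcal H_k$,

$$R^{-1}=\tau^{-1}(I-U\Theta U^H),\qquad \Theta=\mathrm{diag}(\theta_1,\dots,\theta_k).$$

Here $U$ is a uniformly distributed $m\times k$ matrix with orthonormal columns, and $\tau$ has the prior $d\tau/\tau$. A strength $h$ corresponds to $\theta=h/(1+h)$, so the threshold is $\theta_c=\sqrt c/(1+\sqrt c)$.

**(A3)** The prior of $(\theta_1,\dots,\theta_k)$ is proportional to $\prod_{i<j}|\theta_i-\theta_j|^\gamma\prod_i\Pi(d\theta_i)$, with $\gamma\ge0$. Here $\Pi$ is the law of $\theta_c+(1-\theta_c)T$, and $T$ has a fixed *doubling* law $\nu$ on $[0,1)$. That is, for some constants $C$ and $p$, $\nu(I')\le C(|I'|/|I|)^p\nu(I)$ for all nondegenerate intervals $I\subset I'\subset[0,1)$.

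The prior has *exponent* $a>0$ if $\nu([0,t])\asymp t^a$. The law $\mathrm{Beta}(a,1)$ is an example, and $a=1$ gives the flat prior. The case $\gamma=0$ makes the strengths independent, while $\gamma=2$ is the repulsion induced by a density on Hermitian matrices.

Let $B_k=f(X|\mathcal H_k)/f(X|\mathcal H_0)$, where $X$ denotes the data. The MAP estimate is $\hat d=\arg\max_kB_k$. Since $B_k$ is scale invariant, we take the true $\tau$ to be one.

*Remark:* The prior is kept off the subcritical range for a reason. If a fixed prior gives mass to strengths in $(0,\sqrt{c_0})$, then [11, Th. 1] shows that $B_1$ stays bounded away from zero in probability under pure noise. The posterior then cannot concentrate on $\mathcal H_0$.

### B. Notation

Put $b=(1+\sqrt c)^2$ and $\eta=n^{-2/3}$. Let $F$ be the Marchenko–Pastur distribution with ratio $c$, and define

$$g(z)=c\int\frac{dF(t)}{z-t},\qquad \Psi(z)=m\int\log|z-t|\,dF(t),$$

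$$\phi(\theta,x)=\theta x+\log(1-\theta)-c\log\theta,\qquad \rho(\theta)=\frac1{1-\theta}+\frac c\theta .$$

Then $\partial_\theta\phi=x-\rho(\theta)$ and $\rho''\ge2$, and $\rho$ attains its minimum $b$ at $\theta_c$. Let $\hat\theta(x)$ maximize $\phi(\cdot,x)$ over $[\theta_c,1)$, and let $\chi(x)$ be the maximum. Thus $\chi'=\hat\theta$. For $x\ge b$, the two roots of $\rho(\theta)=x$ are $g(x)\le\theta_c$ and $\hat\theta(x)\ge\theta_c$.

The function $\hat h=c(1-g)/g$ satisfies

$$z-b=\frac{(\hat h-\sqrt c)^2}{\hat h},\qquad \frac{zg}{c}=1+\frac1{\hat h},\qquad \hat h(z)=\sqrt c+c^{1/4}\sqrt{z-b}+O(|z-b|). \tag{1}$$

For real $x<b$ we set $\hat h(x)=\sqrt c$. Then $\hat\theta=\hat h/(1+\hat h)$ on the real line.

For $x\ge b$ we have $\Psi(x)=n\phi(g(x),x)+m\log(c/e)$, because the two sides have the same derivative and their difference vanishes at infinity. Hence

$$n\chi(x)+m\log\frac ce-\Psi(x)=n\int_b^x(\hat\theta-g)=n\,\mathcal I(\hat h(x)), \tag{2}$$

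where

$$\mathcal I(h)=\int_{\sqrt c}^{\max(h,\sqrt c)}\frac{(u^2-c)^2}{u^2(1+u)(u+c)}\,du .$$

Note that $\mathcal I(\sqrt c+\delta)\sim4\delta^3/(3b\sqrt c)$ as $\delta\downarrow0$. Finally, let

$$\hat\theta_i=\hat\theta(\ell_i),\quad s_i=\hat\theta_i-\theta_c+n^{-1/3},\quad w_i=(ns_i)^{-1/2},\quad D_{ij}=\hat\theta_i-\hat\theta_j .$$

We have $w_i\le n^{-1/3}\le s_i$, and $s_i^2\asymp\max(\ell_i-b,0)+\eta$ when $\ell_i$ is bounded.

## III. Bayesian Penalty in the General Asymptotic Regime

### A. Eigenvector Integral

Let $L=\mathrm{diag}(\ell_1,\dots,\ell_m)$. If the noise level were known, the Bayes factor would be

$$\tilde B_k(\ell)=\mathbb E_\theta\Big[I_k(\theta;\ell)\prod_{i\le k}(1-\theta_i)^n\Big],\qquad I_k(\theta;\ell)=\int e^{n\,\mathrm{tr}\,\Theta U^HLU}dU .$$

Stationary phase is known to be exact for such integrals when all critical points are summed with their signs [15]. We need a form without signs, in which the error of the Laplace approximation is a probability.

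*Lemma 1:* Let $2k\le m$, $\ell_k>\ell_{k+1}$ and $\theta_i>0$. Put $L_1=\mathrm{diag}(\ell_1,\dots,\ell_k)$, and let $\Phi(\theta)=\int e^{n\,\mathrm{tr}L_1Q\Theta Q^H}dQ$, where $Q$ is a Haar unitary matrix of order $k$. Then

$$I_k(\theta;\ell)=\frac{C_{m,k}\,\Phi(\theta)\,p(\theta)}{\prod_{i\le k}\theta_i^{m-k}\prod_{i\le k<j}n(\ell_i-\ell_j)},\qquad C_{m,k}=\prod_{j=1}^k\frac{(m-j)!}{(j-1)!}, \tag{3}$$

with $\Pr(\|G\|^2\le\min_i\theta_i)\le p(\theta)\le1$. Here $G$ is $(m-k)\times k$ with independent entries $G_{ji}\sim\mathcal{CN}(0,1/(n(\ell_i-\ell_j)))$, $i\le k<j$.

*Proof:* A $q\times k$ block $Z$ of an $m\times m$ Haar unitary matrix, with $k\le q\le m-k$, has density proportional to $\det(I-Z^HZ)^{m-q-k}$ on $\{\|Z\|\le1\}$ [16]. The last $m-k$ rows of $U$ are therefore uniform on this ball, whose volume is $\pi^{k(m-k)}/C_{m,k}$.

Split $U\Theta^{1/2}$ into its first $k$ rows $Y_1$ and the remaining rows $Y_2$. Then $Y_2$ has density $C_{m,k}\pi^{-k(m-k)}(\det\Theta)^{k-m}$ on $\{Y_2^HY_2\preceq\Theta\}$. By invariance, we may take $Y_1=Q(\Theta-Y_2^HY_2)^{1/2}$ with $Q$ independent of $Y_2$. In the variable $G=Y_2Q^H$,

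$$\mathrm{tr}\,\Theta U^HLU=\mathrm{tr}L_1Q\Theta Q^H-\sum_{i\le k<j}(\ell_i-\ell_j)|G_{ji}|^2 .$$

Integrating over $G$ gives (3), where $p(\theta)$ is a weighted average over $Q$ of $\Pr(G^HG\preceq Q\Theta Q^H)$. ∎

Stirling's formula gives

$$C_{m,k}\,n^{-k(m-k)}\asymp(c/e)^{km}\,n^{k^2/2}. \tag{4}$$

Thus the normalization of the eigenvector prior cancels the term $mk\log n$ produced by the Hessian. This prior term is kept in [4] but discarded in [1].

### B. Marginal Likelihood

The next lemma collects what is needed about the eigenvalues. It is proved in Appendix A.

*Lemma 2:* For each $\varepsilon>0$ there is $K\ge1$ such that, for large $n$, the following hold with probability at least $1-\varepsilon$.

- **(R1)** $\ell_1\le K$, $\ell_{d+1}\le b+K\eta$ and $\ell_{J+1}\ge b-K\eta$.
- **(R2)** $\sum_j(|b-\ell_j|+\eta)^{-2}\le K\eta^{-2}$. Moreover, on $\mathcal D=\{z:\mathrm{Re}\,z\ge b,\ |z-b|\ge4K\eta\}$,
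$$\Big|\frac1n\sum_{j>J}\frac1{z-\ell_j}-g(z)\Big|\le Kn^{-1/3}.$$
- **(R3)** $\ell_k-\ell_{k+1}\ge1/(Kns_{k+1})$ for $1\le k\le J$.

Statements (R1) and (R2) also hold with $d=J=0$ for the eigenvalues $\mu_j$ of the whitened matrix $W=R^{-1/2}\hat RR^{-1/2}$.

These properties keep $p(\theta)$ bounded below, and the integral over $\theta$ can then be evaluated. The details are in Appendix B.

*Proposition 1:* Under (A1)–(A3), with $\mathcal W_i=[\hat\theta_i,\hat\theta_i+w_i]$,

$$\begin{aligned}\log B_k={}&\sum_{i\le k}\Big[n\chi(\ell_i)+m\log\frac ce+\log\Pi(\mathcal W_i)-\sum_{j>k}\log(\ell_i-\ell_j)\Big]\\&+\sum_{i<j\le k}\log\frac{(D_{ij}+w_j)^\gamma}{1+nD_{ij}(\ell_i-\ell_j)}+\frac{k^2}2\log n+O_P(1).\end{aligned}\tag{5}$$

### C. Penalty

The penalty is hidden in the Hessian term $\sum_{j>k}\log(\ell_i-\ell_j)$. For a superfluous source, this term is a characteristic polynomial evaluated at the spectral edge, where it is sensitive to every true source. Define

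$$\zeta_n=\Psi(b+\mathrm i\eta)-\log|\det(b+\mathrm i\eta-W)| .$$

The distribution of $\zeta_n$ does not depend on the sources. The following lemma is proved in Appendix C.

*Lemma 3:* Under (A1) and (A2):

(a) $\hat h(\ell_i)=\max(h_i,\sqrt c)+O_P(n^{-1/3})$ for $i\le J$.

(b) For every $\varepsilon>0$ and every sufficiently large constant $A$, the point $z_0=b+\mathrm iA\eta$ satisfies, with probability at least $1-\varepsilon$,

$$\Psi(z_0)-\log|\det(z_0-\hat R)|=\zeta_n-\sum_{i\le d}\log(|\delta_i|+n^{-1/3})+O(1).$$

(c) $\zeta_n/\sqrt{\frac13\log n}$ converges in distribution to $\mathcal N(0,1)$.

Combining it with Proposition 1 gives the main result, as shown in Appendix D.

***Theorem 1:*** Under (A1)–(A3), for $1\le k\le J$,

$$\begin{aligned}\log\frac{B_k}{B_{k-1}}={}&n\,\mathcal I(h_k)+\frac13\Big(d-k+\frac12\Big)\log n+\log\nu([0,n^{-1/3}])\\&-\sum_{i\le d}\log(1+n^{1/3}\delta_i^-)+\gamma\sum_{i<k}\log(\delta_i^++n^{-1/3})\\&+\zeta_n+O_P\big(1+n^{2/3}(\delta_k^+)^2\big).\end{aligned}\tag{6}$$

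*Remark:* The remainder is $O_P(1)$ unless source $k$ lies above the critical window, and in that case it is $o_P(n\mathcal I(h_k))$. The same variable $\zeta_n$ appears for every $k$. A source at or above the threshold adds $\frac13\log n$ to all the log-odds through the term containing $d$. A source with $\delta_i=-n^{-\beta}$, $0\le\beta\le1/3$, adds only the fraction $3\beta$ of this amount.

## IV. Performance Analysis

### A. Superfluous and Threshold Sources

Call a source *strong* if $\liminf\delta_i>0$, a *threshold source* if $\delta_i=O(n^{-1/3})$, and *weak* if $\limsup\delta_i<0$.

*Corollary 1:* Assume (A1)–(A3) with a prior of exponent $a$. Suppose there are $d_+$ strong sources and $q$ threshold sources, and that any others are weak. For $0\le r\le J-d_+$,

$$\log\frac{B_{d_++r}}{B_{d_+}}=-\frac r6\big[r+2(a-q)+\gamma(r-1)\big]\log n+r\zeta_n+O_P(1). \tag{7}$$

Put $y=(q-a-\frac12)/(1+\gamma)$. If $y$ is not a nonnegative integer, the posterior concentrates in probability on $d_++\max(\lceil y\rceil,0)$. Otherwise, $\hat d$ equals each of $d_++y$ and $d_++y+1$ with probability tending to $1/2$.

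*Proof:* For $k\le d_+$, the right side of (6) is positive and of order $n$ with probability tending to one. For $k=d_++j$ with $j\ge1$, each weak source contributes $-\frac13\log n+O(1)$ to the first sum in (6), and we obtain

$$\log\frac{B_k}{B_{k-1}}=\frac13\Big[q-j+\frac12-a-\gamma(j-1)\Big]\log n+\zeta_n+O_P(1).$$

Summing over $j$ gives (7). The bracket equals $(1+\gamma)(y+1-j)$. When it is nonzero, its sign decides the comparison, because $\zeta_n=O_P(\sqrt{\log n})$. When it vanishes, Lemma 3(c) applies. ∎

With $q=0$ and $\gamma=0$, the cost of $r$ superfluous sources is $\frac16r(r+2a)\log n$. When all sources are strong, the criterion of [1] rises by $m\log(2n)+O_P(n)$ from $d$ to $d+1$. The quantity it is meant to approximate, $-2\log B_k$, rises by only $\frac13(1+2a)\log n+O_P(\sqrt{\log n})$.

Table I illustrates the effect of the prior. The flat prior misses a lone threshold source, yet it finds all but one of any larger group. With $\gamma=2$, only about one third of a large group is found.

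**TABLE I. Limiting number of threshold sources counted by the MAP rule**

| $(a,\gamma)$ | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|---|
| $(1/4,\,0)$ | 1 | 2 | 3 | 4 | 5 |
| $(1,\,0)$ | 0 | 1 | 2 | 3 | 4 |
| $(2,\,0)$ | 0 | 0 | 1 | 2 | 3 |
| $(1,\,2)$ | 0 | 1 | 1 | 1 | 2 |

### B. Probabilities of False Alarm and Missed Detection

Let $P_{\rm fa}=\Pr(\hat d>d)$ and $P_{\rm md}=\Pr(\hat d<d)$.

*Corollary 2:* Under (A1)–(A3), $P_{\rm fa}\to0$ uniformly. For a prior of exponent $a$, we have $P_{\rm md}\to0$ uniformly over $1\le d\le J$ and $\sqrt c\le h_d\le h_1\le H$ if and only if

$$a+\gamma(J-1)<\tfrac12 .$$

*Proof:* For $k>d$, (6) is at most $-\frac16\log n+\zeta_n+O_P(1)$, which gives the first claim. For $k\le d$ and $h_d\ge\sqrt c$, the term $n\mathcal I(h_k)\asymp n\delta_k^3$ absorbs the remainder up to $O_P(1)$. Hence (6) is at least

$$\tfrac13\big[\tfrac12-a-\gamma(J-1)\big]\log n+\zeta_n-O_P(1).$$

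This proves sufficiency. Necessity follows from Corollary 1 with $q=d=J$. ∎

*Corollary 3:* Assume (A1)–(A3) with a prior of exponent $a$, and let sources $1,\dots,d-1$ be strong.

(a) Let $a>1/2$ and $\delta_d=(\kappa\log n/n)^{1/3}$ with $\kappa\ge0$. Put $\kappa_*=\frac18(2a-1)\sqrt{c_0}(1+\sqrt{c_0})^2$. Then $P_{\rm md}\to0$ if $\kappa>\kappa_*$, and $P_{\rm md}\to1$ if $\kappa<\kappa_*$.

(b) Let $a<1/2$ and $\delta_d=-n^{-\beta}$ with $\beta>0$. Then $P_{\rm md}\to0$ if $\beta>(1+2a)/6$, and $P_{\rm md}\to1$ if $\beta<(1+2a)/6$.

*Proof:* The increments (6) tend to $+\infty$ for $k<d$ and to $-\infty$ for $k>d$. For $k=d$, the increment divided by $\log n$ converges in probability. The limit is $4(\kappa-\kappa_*)/(3\sqrt{c_0}(1+\sqrt{c_0})^2)$ in case (a), and $\frac16-\frac a3-\max(\frac13-\beta,0)$ in case (b). ∎

As $a$ decreases through $1/2$, the detection boundary thus moves from above the critical window to below it.

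## V. Conclusion

Under (A1)–(A3), we have found the logarithmic penalty that the exact posterior applies in the general asymptotic regime. Its coefficient is determined by the spectral edge and by the prior at the threshold, and the number of free parameters plays no role.

The results are asymptotic, and no simulations are reported. Since $\zeta_n$ is of order $\sqrt{\log n}$, the limits in Section IV are approached slowly. Real-valued data, the ratio $c_0=1$, unbounded strengths and priors with subcritical mass are not covered.

## Appendix A: Proof of Lemma 2

Throughout the Appendices, $n$ is large. Constants may depend on $\varepsilon$ and on the constants in (A1)–(A3), but not on $n$ or the strengths.

Let $N_0(t)=\#\{j:\mu_j>t\}$ and $\bar N(t)=m(1-F(t))$ for $t\ge0$. We use three published facts about $W$, applied to the transposed data when $c_0>1$.

- $\sup_t|\mathbb EN_0(t)-\bar N(t)|\le C$ ([17]; see [18, eq. (9)]).
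- $N_0(t)$ is distributed as a sum of independent Bernoulli variables [18, Sec. 1], so its variance is at most its mean.
- $\Pr(\mu_1>b+u\eta)\le Ce^{-u^{3/2}/C}$ for $0<u\le n^{2/3}$ [19].

*Proof of (R1) and (R2).* The matrix $\hat R$ has the same spectrum as $W^{1/2}RW^{1/2}$, a positive perturbation of $W$ of rank at most $d$. Hence $\mu_j\le\ell_j$, $\ell_{j+d}\le\mu_j$ and $\ell_1\le(1+H)\mu_1$. Since $\bar N(b-u\eta)\asymp u^{3/2}$ for $0<u\le b/\eta$, (R1) follows from the three facts.

The expected number of $\ell_j$ above $b-u\eta$ is at most $C(1+u^{3/2})$. Summing over dyadic values of $u$ gives $\mathbb E\sum_j(|b-\ell_j|+\eta)^{-2}\le C\eta^{-2}$.

Next, $N(t)=\#\{j>J:\ell_j>t\}$ differs from $N_0(t)$ by at most $J$. Therefore $\mathbb E|N(t)-\bar N(t)|\le C(1+|b-t|/\eta)^{3/4}$, and

$$\mathbb E\int_0^\infty\frac{|N(t)-\bar N(t)|}{(|b-t|+\eta)^2}\,dt\le\frac C\eta .$$

Integration by parts gives

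$$\sum_{j>J}\frac1{z-\ell_j}-ng(z)=-\frac Jz+\int_0^\infty\frac{N(t)-\bar N(t)}{(z-t)^2}\,dt .$$

On (R1), the integrand vanishes for $t>b+K\eta$. Moreover,

$$|z-t|\ge\tfrac12(|b-t|+\eta)\qquad(z\in\mathcal D,\ t\le b+K\eta). \tag{A.1}$$

Markov's inequality now gives (R2), after enlarging $K$. The same argument applies to $W$ itself.

*Proof of (R3).* We use induction on $k$. By the joint density of the eigenvalues [11, eq. (2)], the conditional density of $x=\ell_k$ given the others, on $(\ell_{k+1},\ell_{k-1})$ with $\ell_0=\infty$, is

$$f(x)\propto\prod_{j\ne k}(x-\ell_j)^2\,x^{n-m}e^{-nx}I_d .$$

The product includes the zero eigenvalues when $m>n$. The factor $I_d$, evaluated at the true strengths, is nondecreasing in $x$.

Put $u=\alpha/(ns_{k+1})\le\eta$, with $\alpha\le1$. Let $\mathcal A$ be the event that

- $\ell_{k-1}-\ell_{k+1}\ge2u$;
- $b-K\eta\le\ell_{k+1}\le K$ and $\ell_{J+1}\le b+K\eta$;
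- the second bound in (R2) holds.

This event does not involve $\ell_k$. Its probability is close to one when $K$ is large and $\alpha$ is small. Indeed, either $\ell_k-\ell_{k+1}\ge2\eta$, or $s_k\le Cs_{k+1}$ and the induction hypothesis bounds $\ell_{k-1}-\ell_k$ from below.

On $\mathcal A$, take $\ell_{k+1}<x<\ell_{k+1}+u$ and $x'=x+5K\eta\in\mathcal D$. Then

$$(\log f)'(x)\ge-\frac{2k}u+\sum_{j>J}\frac2{x'-\ell_j}+\frac{n-m}x-n\ge-\frac{2k}u-Cns_{k+1}.$$

The last step uses (R2), the bounds $g(x')\ge\theta_c-Cs_{k+1}$ and $|x-b|\le Cs_{k+1}$, and the identity $2\theta_c+(1-c)/b=1$.

Thus $f(x_2)\ge f(x_1)/C$ whenever $x_1<x_2$ in this interval. On $\mathcal A$, the conditional probability that $\ell_k-\ell_{k+1}\le\alpha'u$ is therefore at most $C\alpha'$ for $\alpha'\le1/2$. Taking $\alpha'$ small completes the induction. ∎

## Appendix B: Proof of Proposition 1

We work on the event of Lemma 2.

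*Step 1: Noise level.* Let $\bar\ell=m^{-1}\sum_j\ell_j$, and let $\xi$ be an auxiliary gamma variable with shape and rate $mn$. Integrating over $\tau$ gives $B_k=\mathbb E_\xi\tilde B_k(\xi\ell/\bar\ell)$. By the definition of $I_k$,

$$|\log\tilde B_k(t\ell)-\log\tilde B_k(\ell)|\le nk\ell_1|t-1| .$$

The mean of $\bar\ell$ is $1+O(1/n)$ and its variance is $O(n^{-2})$. Also, $\mathbb Ee^{Cn|\xi-1|}=O(1)$ for each fixed $C$. Hence $\log B_k=\log\tilde B_k(\ell)+O_P(1)$.

*Step 2: Lower bound on $p(\theta)$.* Increasing the variances of $G$ can only decrease the probability of a symmetric convex set [20]. On the support of the prior, therefore,

$$p(\theta)\ge\Pr\Big(\sum_{j>k}\omega_j\xi_j\xi_j^H\preceq\theta_cI\Big),\qquad \omega_j=\frac1{n(\ell_k-\ell_j)},$$

where the $\xi_j$ are i.i.d. $\mathcal{CN}(0,I_k)$.

Let $x=\ell_k+A\eta$ with a constant $A\ge5K$, so that $x\in\mathcal D$. For $j>J$, put $r_j=(\ell_k-\ell_j)/(x-\ell_j)$. By (R1) and (R3), $\ell_k-\ell_j\ge\ell_J-\ell_{J+1}\ge\eta/C$. Together with (R2) and (A.1), this gives

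$$r_j\ge1/C,\qquad\sum_{j>J}(1-r_j)^2\le C. \tag{B.1}$$

Let $S=\sum_{j>J}\omega_j\xi_j\xi_j^H$, and let $\Pr'$ be the law under which $\xi_j\sim\mathcal{CN}(0,r_jI_k)$ for $j>J$. By (R2),

$$\mathbb E'S\preceq(g(x)+Kn^{-1/3})I,\qquad\mathbb E'\|S-\mathbb E'S\|_F^2\le4k^2Kn^{-2/3}.$$

We have $\theta_c-g(x)\ge2c_1\sqrt{x-b}$, where $c_1>0$ does not depend on $A$, and $\sqrt{x-b}\ge\sqrt{A-K}\,n^{-1/3}$. For large $A$, Chebyshev's inequality shows that the event

$$\mathcal E=\{S\preceq(\theta_c-c_1\sqrt{x-b})I\}$$

has $\Pr'(\mathcal E)\ge1/2$. The density of $\Pr'$ with respect to $\Pr$ has second moment $\prod_{j>J}(1-(1-r_j)^2)^{-k}$, which is bounded by (B.1). The Cauchy–Schwarz inequality then gives $\Pr(\mathcal E)\ge1/C$.

For $k<j\le J$, (R3) gives $\omega_j\le Ks_k\le C\sqrt{x-b}$. These finitely many terms are independent of $S$, and their sum has norm at most $c_1\sqrt{x-b}$ with probability at least $1/C$. Hence $p(\theta)\asymp1$, uniformly on the support of the prior.

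*Step 3: Reduction to a $k$-fold integral.* Graczyk and Sawyer [21, Th. 3.1] proved that, for $\theta_1\ge\dots\ge\theta_k$,

$$\Phi(\theta)\asymp e^{n\sum_i\theta_i\ell_i}\prod_{i<j\le k}\big[1+n(\theta_i-\theta_j)(\ell_i-\ell_j)\big]^{-1},$$

with constants depending only on $k$. The normalizing constant of the prior is of order one, and so is $\theta_i^k$ on its support. By (3) and (4), it remains to show that

$$\begin{aligned}&\int_{\theta_1\ge\dots\ge\theta_k}\prod_{i<j}\frac{(\theta_i-\theta_j)^\gamma}{1+n(\theta_i-\theta_j)(\ell_i-\ell_j)}\prod_ie^{-E_i}\,\Pi(d\theta_i)\\&\qquad\asymp\prod_{i<j}\frac{(D_{ij}+w_j)^\gamma}{1+nD_{ij}(\ell_i-\ell_j)}\prod_i\Pi(\mathcal W_i),\end{aligned}\tag{B.2}$$

where $E_i=n[\chi(\ell_i)-\phi(\theta_i,\ell_i)]$.

Write $\theta_i=\hat\theta_i+w_iv_i$, and put $y=\theta_i-\theta_c$ and $\hat y=\hat\theta_i-\theta_c$. Since $\rho'(\theta_c+u)\ge2u$,

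$$E_i\ge2n\int_{\hat y}^y(y-u)u\,du=\frac n3(y-\hat y)^2(y+2\hat y)\ge\frac{v_i^2}3\cdot\frac{w_i|v_i|+\hat y}{s_i}.$$

Considering $\hat y\ge n^{-1/3}$ and $\hat y<n^{-1/3}$ separately shows that $w_i+\hat y\ge s_i/3$. Thus $E_i\ge(v_i^2-1)/9$. For bounded $v_i\ge0$, (R1) gives in the other direction

$$E_i\le nK\eta\,w_iv_i+Cnw_i^2v_i^2(s_i+w_iv_i)=O(1).$$

Now fix $i<j$, and put $V=1+|v_i|+|v_j|$. Since $w_i\le w_j$, we have $|\theta_i-\theta_j-D_{ij}|\le Vw_j$. We claim that the two denominators indexed by $(i,j)$ in (B.2) agree within a factor $CV^3$. This is clear if $D_{ij}\ge2Vw_j$. Otherwise $s_i\le3Vs_j$, and

$$\ell_i-\ell_j\le C(D_{ij}s_i+\eta)\le CV^2(w_js_j+\eta).$$

Both denominators then lie in $[1,CV^3]$, because $nw_j^2s_j=1$ and $nw_j\eta\le1$. This proves the claim.

*Step 4: Upper and lower bounds.* We also have $\theta_i-\theta_j\le V(D_{ij}+w_j)$. The doubling property gives $\int(1+|v_i|)^Ce^{-v_i^2/9}\,\Pi(d\theta_i)\le C'\Pi(\mathcal W_i)$. The upper bound in (B.2) follows.

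For the lower bound, set $V_k=1$ and $V_i=(2V_{i+1}+5)^{3/2}$, and integrate only over $v_i\in[V_i,V_i+1]$. On this box,

$$\theta_i-\theta_{i+1}\ge\tfrac12D_{i,i+1}+w_{i+1}.$$

This is immediate if $D_{i,i+1}\ge2(V_{i+1}+2)w_{i+1}$. Otherwise $s_i\le(2V_{i+1}+5)s_{i+1}$, so $w_iV_i\ge(2V_{i+1}+5)w_{i+1}$, and the inequality again holds.

The box thus lies in the ordered region, and $\theta_i-\theta_j\ge\frac12D_{ij}+w_j$ on it. All the $E_i$ are bounded there. By doubling, the $i$th side has mass comparable to $\Pi(\mathcal W_i)$. This proves (B.2). ∎

## Appendix C: Proof of Lemma 3

We use the standard reduction of a finite-rank perturbation to a $d\times d$ matrix; see, e.g., [22]. Write $R^{-1}=I-U_0\Theta_0U_0^H$, and put

$$M(z)=\Theta_0^{-1}-zU_0^H(z-W)^{-1}U_0 .$$

Since $z-\hat R=R^{1/2}(z-W-zU_0\Theta_0U_0^H)R^{1/2}$,

$$\det(z-\hat R)=\det(z-W)\,\det M(z)\prod_{i\le d}h_i . \tag{C.1}$$

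By Schur complementation, for real $x>\mu_1$ the number of $\ell_j>x$ equals the number of negative eigenvalues of $M(x)$.

The eigenvector matrix of $W$ is Haar distributed and independent of $\mu$. Given $\mu$, the matrix $U_0^H(z-W)^{-1}U_0$ thus has mean $m^{-1}\mathrm{tr}(z-W)^{-1}I$, and its entries have variance $O(m^{-2}\sum_j|z-\mu_j|^{-2})$. Let $z\in\mathcal D$ be deterministic, in a fixed bounded set. By (1), Lemma 2 for $W$ and Chebyshev's inequality,

$$\big\|M(z)-\mathrm{diag}\big(1/h_i-1/\hat h(z)\big)\big\|\le C_0n^{-1/3} \tag{C.2}$$

with probability at least $1-2\varepsilon$, where $C_0$ does not depend on $z$.

*Part (a).* For $i>d$, use (R1). For $i\le d$, define $x^\pm$ by $\hat h(x^\pm)=\max(h_i,\sqrt c)\pm An^{-1/3}$, where $x^-$ is needed only if $\delta_i\ge2An^{-1/3}$. For large $A$, these points lie in $\mathcal D$. By (C.2), $M(x^+)$ is positive definite on the coordinates $i,\dots,d$, and $M(x^-)$ is negative definite on the coordinates $1,\dots,i$. Hence $x^-<\ell_i\le x^+$.

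*Part (b).* By (1), each diagonal entry in (C.2) at $z_0$ has imaginary part of modulus at least $\sqrt A\,n^{-1/3}/C$. For large $A$, it follows that

$$|\det M(z_0)|\prod_{i\le d}h_i\asymp\prod_{i\le d}|\hat h(z_0)-h_i|\asymp\prod_{i\le d}(|\delta_i|+n^{-1/3}).$$

Moving from $z_0$ to $b+\mathrm i\eta$ changes $\log|\det(z-W)|$ by at most $\frac12A^2\eta^2\sum_j|b+\mathrm i\eta-\mu_j|^{-2}$, which is $O(1)$ by (R2). It changes $\Psi$ by $O(n\eta^{3/2})=O(1)$, since $\mathrm{Im}\,g(b+\mathrm iv)=O(\sqrt v)$. Now apply (C.1).

*Part (c).* Let $c_0<1$ and $x=(1+\sqrt{c_0})^2+\sigma m^{-2/3}$, with $(\log\log m)^2\ll\sigma\ll\log^2m$. Under (A1), Collins-Woodfin and Le [23, Th. 1.1] show that $\log|\det(x-W)|$ is asymptotically normal with variance $\frac13\log m$ and centering

$$m\Big[(1-c_0^{-1})\log(1+\sqrt{c_0})+\log\sqrt{c_0}+c_0^{-1/2}\Big]+\frac{\sigma m^{1/3}}{\sqrt{c_0}(1+\sqrt{c_0})}-\frac{2\sigma^{3/2}}{3c_0^{3/4}(1+\sqrt{c_0})^2}.$$

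Expanding $\Psi(x)=n\phi(g(x),x)+m\log(c/e)$ at $b$ shows that this centering equals $\Psi(x)+O(1)$.

Take $\sigma=(\log n)^{1/3}$. Integrate (R2) for $W$ along a path in $\mathcal D$ of length $O(\sigma\eta)$ from $x$ to $z_0$, and then move to $b+\mathrm i\eta$ as in part (b). This gives

$$\zeta_n=\Psi(x)-\log|\det(x-W)|+O_P(\sigma),$$

and $\sigma=o(\sqrt{\log n})$. The case $c_0>1$ follows by transposing the data. ∎

## Appendix D: Proof of Theorem 1

We work on an event of probability close to one on which the bounds of Lemmas 2 and 3(a), (b) and Proposition 1 hold. By Lemma 3(a),

$$s_i\asymp\delta_i^++n^{-1/3},\qquad i\le J. \tag{D.1}$$

Put $\sigma=n^{2/3}s_k^2\ge1$, which has the order of the remainder in (6). Write $\doteq$ for equality up to $O(\sigma)$. Subtracting (5) for $k-1$ from (5) for $k$ gives $\log(B_k/B_{k-1})\doteq T_1+T_2+T_3+T_4$, where

$$T_1=n\chi(\ell_k)+m\log\frac ce-\sum_{j>J}\log(\ell_k-\ell_j),$$

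$$T_2=-\sum_{k<j\le J}\log(\ell_k-\ell_j),\qquad T_3=\tfrac12\log n+\log\Pi(\mathcal W_k),$$

$$T_4=\sum_{i<k}\Big\{\gamma\log(D_{ik}+w_k)-\log\Big[D_{ik}+\frac1{n(\ell_i-\ell_k)}\Big]\Big\}.$$

*The term $T_2$.* By (R1) and (R3), $\eta\sigma^{-1/2}/K\le\ell_k-\ell_j\le C\eta\sigma$ for $k<j\le J$. Hence $T_2\doteq\frac23(J-k)\log n$.

*The term $T_3$.* The intervals $\mathcal W_k$ and $[\theta_c,\theta_c+n^{-1/3}]$ lie in a common interval of length at most $2s_k$, and each has length at least $w_k=s_k\sigma^{-3/4}$. By doubling, $T_3\doteq\frac12\log n+\log\nu([0,n^{-1/3}])$.

*The term $T_4$.* By (R3), the arguments of both logarithms are at most $Cs_i$. If $s_i\ge2s_k$, both are at least $D_{ik}\ge s_i/2$. Otherwise $\ell_i-\ell_k\le Cs_k^2$, and both are at least $s_i\sigma^{-3/2}/C$. Hence $T_4\doteq(\gamma-1)\sum_{i<k}\log s_i$.

*The term $T_1$.* Take $x=\ell_k+A\eta$ and $r_j$ as in Appendix B. By (B.1) and (R2),

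$$-\sum_{j>J}\log r_j=A\eta\sum_{j>J}\frac1{x-\ell_j}+O(1)=An^{1/3}\theta_c+O(\sigma^{1/2}).$$

Since $\chi'=\hat\theta$, we also have $n\chi(x)-n\chi(\ell_k)=An^{1/3}\theta_c+O(\sigma^{1/2})$. We may therefore replace $\ell_k$ by $x$ in $T_1$, and (2) gives

$$T_1\doteq n\mathcal I(\hat h(x))+\Psi(x)-\sum_{j>J}\log(x-\ell_j).$$

By Lemma 3(a), $\hat h(x)=\max(h_k,\sqrt c)+O(n^{-1/3})$. As $\mathcal I'=O(s_k^2)$ in this range, the first term is $\doteq n\mathcal I(h_k)$.

In the other two terms, move $x$ to the point $z_0$ of Lemma 3(b) along a path in $\mathcal D$ of length $O(\eta\sigma)$. By (R2), their difference changes by $O(n^{2/3}\eta\sigma)=O(\sigma)$. Since $|z_0-\ell_j|\asymp s_j^2$ for $j\le J$, Lemma 3(b) yields

$$T_1\doteq n\mathcal I(h_k)+\zeta_n-\sum_{i\le d}\log(|\delta_i|+n^{-1/3})+2\sum_{j\le J}\log s_j .$$

*Summation.* For $k\le j\le J$ we have $\log s_j\doteq-\frac13\log n$. Together with (D.1), this gives

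$$2\sum_{j\le J}\log s_j-\sum_{i<k}\log s_i\doteq\sum_{i\le d}\log(\delta_i^++n^{-1/3})-\frac13(2J-d-k+1)\log n .$$

The explicit multiples of $\log n$ add up to

$$\tfrac23(J-k)+\tfrac12-\tfrac13(2J-d-k+1)=\tfrac13\big(d-k+\tfrac12\big).$$

Finally,

$$\log(\delta_i^++n^{-1/3})-\log(|\delta_i|+n^{-1/3})=-\log(1+n^{1/3}\delta_i^-),$$

and (D.1) turns $\gamma\sum_{i<k}\log s_i$ into the last sum in (6). ∎

## References

[1] L. Huang, Y. Xiao, K. Liu, H. C. So, and J.-K. Zhang, "Bayesian information criterion for source enumeration in large-scale adaptive antenna array," *IEEE Trans. Veh. Technol.*, doi:10.1109/TVT.2015.2436060.

[2] G. Schwarz, "Estimating the dimension of a model," *Ann. Statist.*, vol. 6, pp. 461–464, 1978.

[3] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, pp. 387–392, 1985.

[4] T. P. Minka, "Automatic choice of dimensionality for PCA," in *Adv. Neural Inf. Process. Syst. 13*, 2000, pp. 598–604.

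[5] D. C. Hoyle, "Automatic PCA dimension selection for high dimensional data and small sample sizes," *J. Mach. Learn. Res.*, vol. 9, pp. 2733–2759, 2008.

[6] M. Drton, A. McCormack, and D. Windisch, "Asymptotics for model selection in probabilistic principal component analysis," arXiv:2608.23513, 2026.

[7] Z. Bai, K. P. Choi, and Y. Fujikoshi, "Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis," *Ann. Statist.*, vol. 46, pp. 1050–1076, 2018.

[8] K. Lee, S. Park, S. Kim, and J. Lee, "Bayesian analysis of spiked covariance models: Correcting eigenvalue bias and determining the number of spikes," arXiv:2412.10753.

[9] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, pp. 1643–1697, 2005.

[10] A. Onatski, M. J. Moreira, and M. Hallin, "Signal detection in high dimension: The multispiked case," arXiv:1210.5663.

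[11] A. Onatski, "Detection of weak signals in high-dimensional complex-valued data," arXiv:1207.7098.

[12] A. Guionnet and J. Husson, "Asymptotics of $k$ dimensional spherical integrals and applications," *ALEA*, vol. 19, 2022.

[13] B. Landon, "Free energy fluctuations of the 2-spin spherical SK model at critical temperature," arXiv:2010.06691.

[14] I. M. Johnstone, Y. Klochkov, A. Onatski, and D. Pavlyshyn, "Spin glass to paramagnetic transition and triple point in spherical SK model," arXiv:2104.07629.

[15] J. J. Duistermaat and G. J. Heckman, "On the variation in the cohomology of the symplectic form of the reduced phase space," *Invent. Math.*, vol. 69, pp. 259–268, 1982.

[16] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Relat. Fields*, vol. 133, pp. 315–344, 2005.

[17] F. Götze and A. Tikhomirov, "The rate of convergence for spectra of GUE and LUE matrix ensembles," *Cent. Eur. J. Math.*, vol. 3, pp. 666–704, 2005.

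[18] S. Dallaporta, "Eigenvalue variance bounds for covariance matrices," arXiv:1309.6265.

[19] M. Ledoux and B. Rider, "Small deviations for beta ensembles," *Electron. J. Probab.*, vol. 15, pp. 1319–1343, 2010.

[20] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

[21] P. Graczyk and P. Sawyer, "Sharp estimates of radial Dunkl and heat kernels in the complex case $A_n$," arXiv:2012.12022.

[22] A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin, "On the principal components of sample covariance matrices," arXiv:1404.0788.

[23] E. W. Collins-Woodfin and H. G. Le, "An edge CLT for the log determinant of Laguerre beta ensembles," arXiv:2209.03271.
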